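# Network Robustness and Graph Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy (Gramian trace) of an undirected network is controlled by its distance to instability. A directed network can have exponential energy at a fixed distance to instability. This paper shows that, once the edge weights have a tolerance, the missing quantity is the diameter. Consider a strongly connected network with $n$ nodes, diameter $D$, a loop at every node, and real weights of any sign and size. Suppose its spectral radius stays at most $\gamma<1$ when each edge weight varies by up to $\sigma\le1$. We prove that its energy is at most
$$n^2\,C^{hD}\,\sigma^{-2-2h(D-1)},\qquad h=\frac{1+\gamma}{1-\gamma},$$
with $C$ absolute. The exponent of $\sigma$ is optimal for every $\gamma$ and every $D\ge2$. For independent random weights with bounded densities, the bound holds with high probability, up to a polynomial factor, unless the spectral radius exceeds $\gamma$. Among such topologies of bounded degree, a fixed margin and tolerance always force polynomial energy if and only if $D=O(\log n)$. For bounded degrees and weights, we also treat networks that lack loops or strong connectivity, and consensus formations of linear agents of any order.

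## I. Introduction

Linear networks describe how shocks travel through vehicle platoons, production chains and neural circuits. In each setting one wants to know whether the response to a shock remains moderate as the network grows. Sarkar, Roozbehani and Dahleh [1] call a large network *robust* if its energy grows polynomially with its size, and *fragile* otherwise. They show that a fixed distance to instability makes an undirected network robust, and that this fails for directed networks. They then call for an account of performance in terms of topology. We ask on which directed topologies a distance to instability is enough.

Herman et al. [2] exhibit asymmetric platoons whose $\mathcal H_\infty$ norm grows exponentially although the Laplacian has a spectral gap. Asllani et al. [3] find strong non-normality in many empirical networks. The closest earlier work is that of Baggio and Zampieri [4], who relate non-normality to diameter; see also Baggio et al. [5]. To our knowledge, the existing bounds of this kind rely on positivity of the weights. With signed weights, cancellation can hide a long amplifying chain inside a graph of small diameter [5], [6]. The diameter therefore cannot control the energy of every signed network.

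A second body of work relates amplification to perturbations of the matrix. Pseudospectral bounds [7] allow every entry to be perturbed, which disregards the topology. Katewa and Pasqualetti [8] compute stability radii for perturbations confined to a sparsity pattern. Random perturbations are known to control the resolvent when they are dense [9], [10], or when, as in Shah et al. [11], they are placed on randomly chosen entries. These results need no stability hypothesis, but they add edges. Sankar et al. [9] treat perturbations that preserve the zeros of a symmetric matrix, and note that the nonsymmetric analogue is false. Cheung and Cucker [12] allow any pattern, but bound componentwise condition numbers, which do not control amplification.

We perturb only the existing edges and allow all signs. Our main result bounds the gain between two nodes exponentially in the length of a shortest *return* path. It assumes either that the stability margin survives a tolerance on the weights, or that the weights are random. Thus robust stability and network robustness, which are separate notions in [1], are linked by the diameter. We determine the exact exponent of the tolerance, and we obtain necessary and sufficient topological conditions for robustness in two broad classes of graphs. The proof combines fractional moments in the manner of Aizenman and Molchanov [13], an inequality of Mahler [14], and Jensen's formula as it is used in Bode's sensitivity integral [15].

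Section II fixes notation and Section III defines the two models of uncertainty. Section IV contains the main results. Section V treats other performance measures and consensus formations, and Section VI concludes. The proofs are collected in the appendix.

## II. Mathematical Notation

**Matrix Theory:** We write $\rho(A)$ for the spectral radius, $\|A\|_F$ for the Frobenius norm and $\|A\|_\infty$ for the largest absolute row sum. The all-ones vector is $\mathbf 1$, and $\delta_v$ is the $v$th coordinate vector.

**Graph Theory:** A *topology* is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ on $n\ge2$ nodes. It is *looped* if every node has a loop. Loops count towards degrees. The edge $(u,v)$ has *tail* $u$. The length of a shortest directed path from $u$ to $v$ is $d(u,v)$. A strongly connected topology has *diameter* $D=\max_{u,v}d(u,v)$. A *component* is a strongly connected component.

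**Polynomials:** A polynomial is *multi-affine* if it has degree at most one in each variable. For a set $F$ of edges, $\partial_F$ is the mixed derivative with respect to their weights.

**Miscellaneous:** Throughout, $0<\gamma<1$, $0<\sigma\le1$, $0<\varepsilon<1$, and
$$h=\frac{1+\gamma}{1-\gamma}.$$
The average of a function over the circle $|z|=1/\gamma$ is $\langle\cdot\rangle$. We put $\log^\pm x=\max(\pm\log x,0)$.

## III. Preliminaries

A *network on* $\mathcal G$ is a real $n\times n$ matrix $A$ with $A_{uv}=0$ whenever $(u,v)\notin\mathcal E$. Its *weights* are the entries on the edges. After a shock $\omega$, the state runs through $\omega,A\omega,A^2\omega,\dots$.

**Definition 1** ([1]). The *energy* of a network with $\rho(A)<1$ is
$$\mathcal H_2(A)=\operatorname{trace}P(A)=\sum_{t\ge0}\|A^t\|_F^2,$$
where $P(A)$ solves $P=A^TPA+I$. A sequence of stable networks is *robust* if its energy is bounded by a polynomial in $n$, and *fragile* otherwise.

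Let $R(z)=(I-zA)^{-1}$. By Parseval's identity,
$$\mathcal H_2(A)\le n^2\max_{i,j}\max_{|z|\le1}|R_{ij}(z)|^2.\tag{1}$$

We use one worst-case model and one random model of uncertainty.

**Definition 2.** A network $A$ on $\mathcal G$ is *$(\gamma,\sigma)$-stable* if $\rho(A')\le\gamma$ for every network $A'$ on $\mathcal G$ whose weights are each within $\sigma$ of those of $A$.

**Definition 3.** A random network on $\mathcal G$ is *$\sigma$-spread* if its weights are independent and each has a density bounded by $1/(2\sigma)$.

For example, adding independent uniform errors from $[-\sigma,\sigma]$ to the weights of any network gives a $\sigma$-spread network. In both models the perturbations are real.

The next quantity replaces the diameter when $\mathcal G$ is not strongly connected.

**Definition 4.** A *route* is a sequence of nodes $(u_1,v_1,\dots,u_s,v_s)$ such that $u_i,v_i$ lie in a common component, these $s$ components are distinct, and each $(v_i,u_{i+1})$ is an edge. Its length is $\sum_i\big(1+d(v_i,u_i)\big)$. The *depth* $L$ of $\mathcal G$ is the largest length of a route.

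For a strongly connected topology, $L=D+1$. If the only cycles are loops, $L$ is the number of nodes on a longest path. In particular, the fragile platoon of [1] has $L=n$.

## IV. Robustness in Large Networks

We first record that exactly tuned weights can make a network of small diameter fragile. The example is a hidden feedforward chain of the kind discussed in [5], [6].

**Proposition 1.** *For every even $n\ge4$ there is a looped topology with degrees at most $12$ and diameter at most $2\log_2n$, and a network $A$ on it, such that all weights have modulus in $[\gamma/12,2]$, $\rho(A)\le\gamma$, and $\mathcal H_2(A)\ge2^{n-2}$.*

The main theorem shows that no such example survives a tolerance.

**Theorem 1.** *Let $\mathcal G$ have out-degrees at most $\Delta$, and put*
$$K=4(1+\|A\|_\infty)(1+2\Delta)^6.$$
*If $\mathcal G$ is looped, one may instead take $K=4\cdot5^6$. For nodes $i,j$ with $d(j,i)<\infty$, put $k=\max\{1,d(j,i)\}$.*

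*(a) If $A$ is $(\gamma,\sigma)$-stable, then*
$$\max_{|z|\le1}|R_{ij}(z)|\le K^{hk}\,\sigma^{-1-h(k-1)}.\tag{2}$$
*In particular, if $\mathcal G$ is strongly connected with diameter $D$, then*
$$\mathcal H_2(A)\le n^2K^{2hD}\,\sigma^{-2-2h(D-1)}.\tag{3}$$

*(b) If $A$ is $\sigma$-spread, then with probability at least $1-\varepsilon$, either $\rho(A)>\gamma$ or (2) holds for all such pairs with an extra factor $(n^2/\varepsilon)^{4h}$. In the latter case, for strongly connected $\mathcal G$, (3) holds with an extra factor $(n^2/\varepsilon)^{8h}$.*

The bound (2) does not depend on $n$. On a looped topology it does not depend on the degrees or the weights either. Part (b) makes no assumption on how likely the network is to be stable.

The reason for (2) is that the gain $R_{ij}$ and a return path from $j$ to $i$ form a feedback loop, whose gain is limited by stability. If the weights are positive, the gain of the return path is at least the product of its weights, and a bound follows. With signed weights, the rest of the network can block the return path at chosen frequencies. Jensen's formula limits the total amount of blocking, and $h$ measures how far it can be concentrated.

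**Corollary 1.** *Fix $\gamma$. Let $A_n$ be $(\gamma,\sigma_n)$-stable networks on strongly connected topologies of diameter $D_n$. Assume that the topologies are looped, or that the degrees and weights are bounded. If $D_n\log(2/\sigma_n)=O(\log n)$, then $A_n$ is robust.*

Conversely, suppose a looped network of diameter $O(\log n)$ has energy $e^{\Omega(n)}$. By (3), for any fixed $\gamma<1$, changing its weights by $e^{-\Omega(n/\log n)}$ suffices to make its spectral radius exceed $\gamma$.

For undirected networks the distance to instability enters the energy as a factor $1/(1-\gamma)$ [1]. In (3) it enters the exponent. This cannot be avoided, and the exponent is exact.

**Theorem 2.** *Fix $\gamma$, an integer $D\ge2$ and $\eta>0$. Along a sequence $\sigma\to0$ there are $(\gamma,\sigma)$-stable networks $A$, on looped topologies of diameter $D$, with*
$$\mathcal H_2(A)\ge\sigma^{-2-2h(D-1)+\eta}.$$
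*They have $O(\log(1/\sigma))$ nodes, and their weights are nonzero and of modulus at most $\sigma^{-o(1)}$.*

We now fix the tolerance and let the topology vary. Say that $\mathcal G$ has *$g$-short cycles* if every edge that lies on a cycle lies on one of length at most $g$. With $g=2$ this includes all topologies with two-way links, whose two weights may differ. It also includes all topologies whose only cycles are loops.

**Theorem 3.** *Let $\mathcal G$ have depth $L$ and in- and out-degrees at most $\Delta$.*

*(a) Let the weights have modulus at most $M$. If $A$ is $(\gamma,\sigma)$-stable, then $\mathcal H_2(A)\le n^2e^{CL}$. If $A$ is $\sigma$-spread, then with probability at least $1-\varepsilon$, either $\rho(A)>\gamma$ or $\mathcal H_2(A)\le(n/\varepsilon)^Ce^{CL}$. Here $C=C(\gamma,\sigma,\Delta,M)$.*

*(b) Suppose $\mathcal G$ has $g$-short cycles. There are $\sigma_0,M_0>0$, depending only on $\gamma,\Delta,g$, and a network $A_0$ on $\mathcal G$ with the following property. Every network $A$ on $\mathcal G$ with weights within $\sigma_0$ of those of $A_0$ is $(\gamma,\sigma_0)$-stable, has weights in $[\sigma_0,M_0]$, and satisfies $\mathcal H_2(A)\ge4^{L-1}$.*

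*(c) If $\mathcal G$ is strongly connected, (b) holds without the hypothesis on cycles, with $\sigma_0=\sigma_0(\gamma,\Delta)$ and no upper bound on the weights.*

Theorems 1 and 3 give the following topological characterization.

**Corollary 2.** *Fix $\gamma$, and let $\mathcal G_n$ be topologies of bounded degree.*

*(a) Suppose they are looped and strongly connected. Then $D_n=O(\log n)$ if and only if, for every $\sigma$, every sequence of $(\gamma,\sigma)$-stable networks on $\mathcal G_n$ is robust.*

*(b) Suppose they have $g$-short cycles for a fixed $g$. Then $L_n=O(\log n)$ if and only if, for every $\sigma$, every sequence of $(\gamma,\sigma)$-stable networks on $\mathcal G_n$ with bounded weights is robust.*

## V. Connections to Performance Measures

### A. Robustness as Worst-Case Gain

Since (2) holds at every frequency, it controls more than the energy. The $\mathcal H_\infty$ norm of the network is at most $n$ times the largest entry of $R$ on the unit disc. The aggregate output $\mathbf 1^TR(1)\omega$, used for production networks in [1], has variance at most $n^3\max_{i,j}|R_{ij}(1)|^2$ when $\omega$ has identity covariance. Both quantities are polynomial under the hypotheses of Corollary 1.

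### B. Robustness in Consensus and Formations

Networks built on relative measurements need a separate treatment. Their agents may contain integrators, and an error in one gain changes two entries of the coupling matrix. Consensus networks are left for future work in [1], and string stability on general directed graphs is raised in [16].

Let $z$ denote the unit delay. Agent $v$ has output $y_v$ and disturbance $\omega_v$, and obeys
$$\alpha_v(z)\,y_v=\beta_v(z)\Big(\omega_v+\sum_wA_{vw}(y_w-y_v)\Big).$$
The pairs $(\alpha_v,\beta_v)$ come from a fixed finite list of real polynomials with $\alpha_v(0)=1$, $\beta_v(0)=0$ and $\beta_v\not\equiv0$. Feedback from a leader can be absorbed in $\alpha_v$. Let $\Lambda=\operatorname{diag}(A\mathbf 1)-A$ and $s_v=\alpha_v/\beta_v$. The characteristic polynomial and the transfer matrix from $\omega$ to $y$ are
$$p=\det\big(\operatorname{diag}(\alpha_v)+\operatorname{diag}(\beta_v)\Lambda\big),\qquad T=\big(\operatorname{diag}(s_v)+\Lambda\big)^{-1}.$$

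Fix $p_0=1$. If all agents equal $(\alpha,\beta)$, one may instead fix $p_0=\alpha$, the factor of $p$ that describes their common motion. The formation *has margin $\gamma$* if $p/p_0$ has no zero in $|z|<1/\gamma$.

**Theorem 4.** *Let $\mathcal G$ be strongly connected, with diameter $D$ and out-degrees at most $\Delta$. Let the weights have modulus at most $M$. There is $C$, depending only on $\gamma,\sigma,\Delta,M$ and the list of agents, such that the following hold.*

*(a) If the formation has margin $\gamma$ for all weights within $\sigma$ of those of $A$, then for all nodes $i,i',j$,*
$$\max_{|z|\le1}|T_{ij}(z)-T_{i'j}(z)|\le e^{CD}.$$

*(b) If $A$ is $\sigma$-spread, then with probability at least $1-\varepsilon$, either the formation fails to have margin $\gamma$ or these bounds hold with an extra factor $(n/\varepsilon)^C$.*

The exponential amplification found in [2] occurs on a path, whose diameter is $n-1$. Under the hypotheses of Theorem 4, a formation of logarithmic diameter amplifies relative errors only polynomially, whatever the fixed order of its agents.

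## VI. Conclusions

When a stability margin survives a tolerance on the weights, the energy of a looped, strongly connected network is at most exponential in its diameter, up to a factor $n^2$. The exponent of the tolerance in this bound is exact. The same mechanism applies to random weights and, with bounded degrees and weights, to general topologies and to strongly connected formations.

The characterization leaves one case open. When the weights are bounded and some edges lie only on long cycles, Theorem 3(a) still applies, but we have no matching lower bound. We have also not optimized the constant $K$ or the powers of $n$.

## VII. Appendix

### A. Proof of Proposition 1

Let $m=n/2$. On $\{1,\dots,m\}$ take all loops and the two-way links $\{i,i+1\}$ and $\{i,\lfloor i/2\rfloor\}$. This graph has degrees at most $6$ and diameter at most $2\log_2m$. Let $B$ be $\gamma/6$ times its adjacency matrix. Let $J_{i,i+1}=2$, with all other entries of $J$ zero. Put
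$$A=\frac12\begin{bmatrix}B+J&B-J\\B-J&B+J\end{bmatrix}.$$
All four blocks have the support of $B$, which gives the claims on degrees, diameter and weights. The matrix $A$ is orthogonally similar to $\operatorname{diag}(B,J)$. Hence $\rho(A)\le\gamma$ and $\mathcal H_2(A)\ge\|J^{m-1}\|_F^2=2^{n-2}$. ∎

### B. Proof of Theorem 1

We use three classical facts.

**(J)** If $q$ is a polynomial with $q(0)=1$, then $\langle\log|q|\rangle\ge0$. Equality holds if $q$ has no zero in $|z|<1/\gamma$. This is Jensen's formula.

**(P)** Let $X=q_1/q_2$, where $q_1,q_2$ are polynomials and $q_2$ has no zero in $|z|<1/\gamma$. Suppose $\log|X|\le c+\Psi$ almost everywhere on $|z|=1/\gamma$, with $c$ constant and $\Psi\ge0$. Then
$$\log|X(z)|\le c+h\langle\Psi\rangle\qquad(|z|\le1).$$
Indeed, $\log|q_1|$ is at most its Poisson integral, $\log|q_2|$ equals its Poisson integral, and the Poisson kernel at such a point is at most $h$.

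**(M)** If $f,g$ are multi-affine, then any coefficient of $f$ times any coefficient of $g$ has modulus at most the maximum of $|fg|$ on the unit torus. To see this, let $\mathsf M(f)$ be the geometric mean of $|f|$ on the torus. Mahler's inequality [14] bounds every coefficient of a multi-affine $f$ by $\mathsf M(f)$, and $\mathsf M(f)\mathsf M(g)=\mathsf M(fg)\le\max|fg|$.

The first lemma is stated so that it also applies to Theorem 4. Let $p(z)$ be a polynomial in $z$ and the weights, with $p(0)=1$. Assume that, for each node, $p$ is jointly affine in the weights of the edges leaving that node. Let $E_0$ be a set of edges having at most $k$ tails and at most $\Delta_0$ edges per tail. Define
$$\nu=1+2\Delta_0,\qquad N(z)=\max_{F\subseteq E_0}\sigma^{|F|}|\partial_Fp(z)|,\qquad Z=\Big\langle\log\frac N{|p|}\Big\rangle.$$
Taking $F=\emptyset$ shows that $N\ge|p|$.

**Lemma 1.** *(i) If the weights in $E_0$ are independent with densities at most $1/(2\sigma)$, and the other weights are fixed, then $\mathbb E\,e^{Z/2}\le\nu^k$.*

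*(ii) If $\langle\log|p|\rangle$ has the same value for all weights within $\sigma$ of those of $A$, then $Z\le3k\log\nu$ at $A$.*

*Proof.* Let $\mathcal F$ be the family of subsets of $E_0$ whose edges have distinct tails. Then $\partial_Fp=0$ for $F\notin\mathcal F$, and $\sum_{F\in\mathcal F}2^{|F|}\le\nu^k$.

If $x$ has density at most $1/(2\sigma)$, then for every complex $\zeta$,
$$\mathbb E|x-\zeta|^{-1/2}\le\frac1{2\sigma}\int_{-\sigma}^{\sigma}|t|^{-1/2}dt=2\sigma^{-1/2}.$$
Consequently $\mathbb E_x|f|^{-1/2}\le2(\sigma|\partial_xf|)^{-1/2}$ whenever $f$ is affine in $x$.

Fix $z$ and condition on the weights outside $F$. This fixes $\partial_Fp(z)$. Integrating the weights in $F$ one at a time gives
$$\mathbb E\big(\sigma^{|F|}|\partial_Fp|/|p|\big)^{1/2}\le2^{|F|},$$
where $0/0$ is read as $0$. By convexity, $e^{Z/2}\le\langle(N/|p|)^{1/2}\rangle$. Summing over $\mathcal F$ proves (i).

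For (ii), form $A'$ by adding independent uniform errors from $[-\sigma,\sigma]$ to the weights in $E_0$. Expanding $\partial_Fp$ about $A'$ gives $N(A)\le|\mathcal F|N(A')\le\nu^kN(A')$. Since $\langle\log|p|\rangle$ is the same at $A$ and $A'$,
$$Z(A)\le k\log\nu+Z(A').$$
By (i), $\mathbb EZ(A')\le2k\log\nu$. ∎

Now let $p(z)=\det(I-zA)$ and $q_{uv}=pR_{uv}$. For a set $S$ of nodes, let $p_S$ be the principal minor of $I-zA$ obtained by deleting $S$. Note that $p_S(0)=1$.

If $i\ne j$, fix a shortest path $j=v_0,v_1,\dots,v_k=i$, with edges $e_l=(v_{l-1},v_l)$. If $i=j$, put $v_0=j$ and $k=1$, with no path edges. There are two choices of parameters.

- In general, $E_0$ consists of all edges leaving $v_0,\dots,v_{k-1}$. We put $\nu=1+2\Delta$ and $\mu=1+\|A\|_\infty$.
- If $\mathcal G$ is looped, $E_0$ may instead consist of the path edges and the loops at $v_0,\dots,v_{k-1}$. We put $\nu=5$ and $\mu=1$.

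In either case $K=4\mu\nu^6$.

**Lemma 2.** *On $|z|=1/\gamma$,*
$$|p_S|\le(\mu/\sigma)^{|S|}N\qquad\text{for all }S\subseteq\{v_0,\dots,v_{k-1}\}.\tag{4}$$
*If $i\ne j$ and $S=\{v_1,\dots,v_{k-1}\}$, then also*
$$\sigma^k\,|q_{ij}|\,|p_S|\le4^{k-1}N^2.\tag{5}$$

*Proof.* In the looped case, the derivative of $p$ with respect to the loops at $S$ is $(-z)^{|S|}p_S$. Since $|z|\ge1$, this gives (4). In general, $p_S$ is the value of $p$ when all weights leaving $S$ are set to zero. Expanding about $A$,
$$|p_S|\le N\prod_{v\in S}\Big(1+\sigma^{-1}\sum_w|A_{vw}|\Big)\le(\mu/\sigma)^{|S|}N.$$

For (5) we use
$$\partial_{(u,v)}p=-zq_{vu},\qquad\partial_{(u,v)}R_{xy}=zR_{xu}R_{vy}.$$
If $k=1$, the first formula gives $\sigma|q_{ij}|\le N$, and $p_S=p$, so (5) holds. If $k\ge2$, differentiating $\log p$ twice gives the Desnanot–Jacobi identity
$$\partial_{e_1}p\;\partial_{e_k}p-p\;\partial_{e_1}\partial_{e_k}p=z^2\,q_{ij}\,q_{v_1v_{k-1}}.\tag{6}$$
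This is a polynomial identity, so it holds for complex weights.

Add $\sigma t_l$ to the weight of $e_l$ for $2\le l\le k-1$, and regard both sides of (6) as polynomials in $t$. On the unit torus, Taylor expansion gives $\sigma^{|F|}|\partial_Fp|\le2^{k-2}N$ for $F\subseteq\{e_1,e_k\}$, where $N$ is evaluated at $A$. The left side of (6) is therefore at most $2\cdot4^{k-2}\sigma^{-2}N^2$ in modulus.

Both cofactors on the right side are multi-affine in $t$. The constant coefficient of the first is the original $q_{ij}$. For the second, use the path expansion
$$q_{xy}=\sum_{\pi}p_{\mathcal V(\pi)}\prod_{e\in\pi}zA_e,$$
where $\pi$ ranges over the simple paths from $x$ to $y$ and $\mathcal V(\pi)$ is the node set of $\pi$. Only the path $v_1,\dots,v_{k-1}$ contributes to the coefficient of $t_2\cdots t_{k-1}$ in $q_{v_1v_{k-1}}$. That coefficient is thus $(\sigma z)^{k-2}p_S$. Fact (M) and $|z|\ge1$ give (5). ∎

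**Lemma 3.** *If $\rho(A)\le\gamma$, then*
$$\max_{|z|\le1}|R_{ij}(z)|\le(4\mu)^{hk}\,\sigma^{-1-h(k-1)}\,e^{2hZ}.$$

*Proof.* The polynomial $p$ has no zero in $|z|<1/\gamma$, so $\langle\log|p|\rangle=0$ and $\langle\log N\rangle=Z$.

If $i=j$, then (4) gives $|R_{ii}|=|p_{\{i\}}/p|\le(\mu/\sigma)N/|p|$ on the circle. By (P), $|R_{ii}|\le(\mu/\sigma)e^{hZ}$ on the unit disc, which suffices.

If $i\ne j$, let $S=\{v_1,\dots,v_{k-1}\}$ and
$$\Psi=\log\frac{(4\mu/\sigma)^{k-1}N^2}{|p|\,|p_S|}.$$
By (4) and $N\ge|p|$, we have $\Psi\ge0$. By (5), $\log|R_{ij}|\le\log(1/\sigma)+\Psi$ on the circle. By (J), $\langle\log|p_S|\rangle\ge0$, so
$$\langle\Psi\rangle\le(k-1)\log(4\mu/\sigma)+2Z.$$
Now apply (P). ∎

If $A$ is $(\gamma,\sigma)$-stable, then $\langle\log|p|\rangle=0$ for all weights within $\sigma$ of those of $A$. Lemma 1(ii) gives $e^{2hZ}\le\nu^{6hk}$, and Lemma 3 gives (2).

If $A$ is $\sigma$-spread, apply Lemma 1(i) and Markov's inequality to each of the at most $n^2$ pairs. With probability at least $1-\varepsilon$, every pair satisfies $e^{Z/2}\le\nu^kn^2/\varepsilon$. On this event, if $\rho(A)\le\gamma$, Lemma 3 gives (2) with the extra factor $(n^2/\varepsilon)^{4h}$. The energy bounds follow from (1). ∎

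### C. Proof of Theorem 2

We build an amplifier whose return path passes through $D-1$ hubs. Each hub carries a filter that blocks the return path at the frequencies where the amplifier has high gain. We first construct a matrix $B$ that is robustly stable with respect to the unit circle, and then rescale it.

**Parameters.** Fix $0<b<a<1$ and $0<x<\gamma$. Put
$$\kappa=a-b,\qquad f(z)=\frac{1-bz}{1-az},\qquad\beta=\frac{1+a}{1+b},\qquad\theta=\beta^{D/(D-1)}.$$
On $|z|\le1$ we have $|f|\ge f(-1)=1/\beta$, and hence $\theta|f|\ge1$. For a large integer $r$, put
$$m=r^2,\qquad\ell=m(D-1),\qquad\tau=\beta^{-m}e^{-r^{3/2}}.$$
We use $\lesssim$ for an inequality up to a factor $e^{Cr}$, where $C$ depends only on $a,b,x,D$. The quantity $\tau\beta^m$ tends to zero even after multiplication by such a factor.

Let $V_m$ be the $m\times m$ upper triangular matrix with $a$ on the diagonal and $\kappa$ everywhere above it. Back substitution gives
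$$(I-zV_m)^{-1}_{uu}=\frac1{1-az},\qquad(I-zV_m)^{-1}_{uv}=\frac{\kappa z\,f^{\,v-u-1}}{(1-az)^2}\quad(u<v).\tag{7}$$
Summing the entries gives $1+\kappa z\,\mathbf 1^T(I-zV_m)^{-1}\mathbf 1=f^m$.

**The filter.** Let
$$W=\begin{bmatrix}-\kappa m&-\kappa\mathbf 1^TV_m\\ \mathbf 1&V_m\end{bmatrix},$$
and call its first node the hub. The Schur complement of $I-zW$ on the hub is
$$1+\kappa mz+\kappa z^2\,\mathbf 1^TV_m(I-zV_m)^{-1}\mathbf 1=f^m.\tag{8}$$

**The amplifier.** Split $\{1,\dots,\ell\}$ into consecutive blocks of size $r$. Put $Y_{uv}=\theta^{v-u}(V_\ell)_{uv}$ if $u,v$ lie in the same block or $v=u+1$. Put $Y_{uv}=0$ otherwise.

For $u\le v$, the entry $(I-zY)^{-1}_{uv}$ is $\theta^{v-u}$ times a product of at most $rD$ entries of $(I-zV_r)^{-1}$, joined by factors $\kappa z$. By (7),
$$|(I-zY)^{-1}_{uv}|\lesssim(\theta|f(z)|)^{v-u}\quad(|z|\le1),\qquad(I-xY)^{-1}_{1\ell}\gtrsim(\theta f(x))^\ell.\tag{9}$$

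**The topology.** Let $B=\operatorname{diag}(Y,W,\dots,W)$, with $D-1$ copies of $W$ whose hubs are $c_1,\dots,c_{D-1}$. The topology consists of the support of $B$ together with the following edges, whose weights are zero for now:

- from every amplifier node to $c_1$;
- between consecutive hubs, in both directions;
- from $c_{D-1}$ to every amplifier node.

This topology is looped. Every filter node is joined to its hub in both directions, so all distances are at most $D$. The distance from the last amplifier node to the first is exactly $D$.

**Stability.** Let $B'$ be a network on this topology with weights within $\tau$ of those of $B$, and let $|z|\le1$. We show that $I-zB'$ is invertible when $r$ is large.

We use one perturbation estimate. Let $X,X'$ be upper triangular matrices of size at most $\ell$ whose entries differ by at most $\tau$. Suppose $|(I-zX)^{-1}_{uv}|\lesssim\lambda^{v-u}$ for some $\lambda\ge1$. Conjugate by $\operatorname{diag}(\lambda^u)$, which multiplies entry $(u,v)$ by $\lambda^{u-v}$. The resolvent then has norm $\lesssim1$, and the perturbation has norm at most $\ell\tau$. A Neumann series shows that $I-zX'$ is invertible and that
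$$\big|(I-zX')^{-1}_{uv}-(I-zX)^{-1}_{uv}\big|\lesssim\tau\lambda^{v-u}.\tag{10}$$

First eliminate the filter nodes other than the hubs. Apply (10) to $V_m$ with $\lambda=\max(1,|f|)\le\beta|f|$. The entries of $W$ are $O(m)$, so the perturbed Schur complement $F_i$ at hub $c_i$ satisfies, by (8),
$$|F_i-f^m|\lesssim\tau\beta^m|f|^m.$$
Thus $|F_i|\ge|f|^m/2$ for large $r$.

The block that remains on the hubs is $H=\operatorname{diag}(F_i)-zE$. Here $E$ joins consecutive hubs and has entries of modulus at most $\tau$. Put $w=2|f|^{-m}$, so that $2\tau w\le4\tau\beta^m\le1/2$. Then $H$ is invertible. A walk from the first hub to the last takes at least $D-2$ steps, so
$$|(H^{-1})_{1,D-1}|\le\sum_{t\ge D-2}w(2\tau w)^t\lesssim\tau^{D-2}|f|^{-\ell}.$$

Eliminating the hubs leaves
$$I-zY'-z^2(H^{-1})_{1,D-1}\,\xi\zeta^T,$$
where $Y'$ is the perturbed amplifier and the vectors $\xi,\zeta$ have entries of modulus at most $\tau$. By (9) and (10) with $\lambda=\theta|f|$, the matrix $I-zY'$ is invertible and
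$$\big|z^2(H^{-1})_{1,D-1}\,\zeta^T(I-zY')^{-1}\xi\big|\lesssim\tau^D|f|^{-\ell}(\theta|f|)^\ell=(\tau\beta^m)^D.$$
The left side is less than one for large $r$, so this last matrix is invertible too. Hence $\rho(B')<1$.

**Energy.** The network $A=\gamma B$ is $(\gamma,\gamma\tau)$-stable. Since $(I-xB)^{-1}=\sum_t(x/\gamma)^tA^t$, the Cauchy–Schwarz inequality and (9) give
$$\mathcal H_2(A)\ge(1-x^2/\gamma^2)\,|(I-xY)^{-1}_{1\ell}|^2\gtrsim\beta^{2mD}f(x)^{2m(D-1)}.$$
Put $\sigma=\gamma\tau/2=\beta^{-m+o(m)}$. Move the zero weights slightly away from zero. By continuity, this can be done while keeping $(\gamma,\sigma)$-stability and at least half the energy. Then
$$\liminf_{r\to\infty}\frac{\log\mathcal H_2(A)}{2\log(1/\sigma)}\ge D+(D-1)\frac{\log f(x)}{\log\beta}.$$
As $b\uparrow a$, the last ratio tends to $x(1+a)/(1-ax)$. As $a\uparrow1$ and $x\uparrow\gamma$, this tends to $2\gamma/(1-\gamma)=h-1$. Choose $a,b,x$ so that the right side exceeds $1+h(D-1)-\eta/2$.

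Finally, there are $O(m)=O(\log(1/\sigma))$ nodes. The weights have modulus at most $\theta^r+O(m)=\sigma^{-o(1)}$. ∎

### D. Proof of Theorem 3

For a route, write $\ell_i=1+d(v_i,u_i)$, and let $\mathcal C_i$ be the component of $u_i$.

**(a)** Group the walks from $u$ to $v$ by the edges that they use between components. This gives
$$R_{uv}=\sum R_{u_1v_1}\prod_{i=1}^{s-1}\big(zA_{v_iu_{i+1}}R_{u_{i+1}v_{i+1}}\big),$$
summed over the routes with $u_1=u$ and $v_s=v$.

Given $u_i$ and $\ell_i$, there are at most $\Delta^{\ell_i-1}$ choices of $v_i$, and then at most $\Delta$ choices of $u_{i+1}$. There are fewer than $2^L$ sequences $(\ell_i)$ with sum at most $L$. So at most $(2\Delta)^L$ routes start at any node.

The factor $R_{u_iv_i}$ is a resolvent entry of the diagonal block of $A$ on $\mathcal C_i$. If $\rho(A)\le\gamma$, Lemma 3 applied to this block gives
$$|R_{u_iv_i}|\le e^{C\ell_i+2hZ_i}\qquad(|z|\le1),$$
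where $Z_i$ depends only on the weights inside $\mathcal C_i$.

If $A$ is $(\gamma,\sigma)$-stable, so is each block, and Lemma 1(ii) gives $\sum_iZ_i\le3L\log\nu$. If $A$ is $\sigma$-spread, the $Z_i$ along a route are independent, so $\mathbb E\exp(\frac12\sum_iZ_i)\le\nu^L$. With probability at least $1-\varepsilon$, every route then satisfies
$$\exp\Big(\tfrac12\sum_iZ_i\Big)\le n(2\Delta\nu)^L/\varepsilon.$$
In both cases, sum over the routes and apply (1).

**(b)** Take a route of length $L$, and put $t_i=\sum_{l>i}\ell_l$. Order the components so that every edge between components goes forward. Define
$$\psi(w)=t_i+\min\{d(v_i,w),\ell_i-1\}\qquad(w\in\mathcal C_i).$$
On components before $\mathcal C_1$, put $\psi=L-1$. On each remaining component, put $\psi=t_i$, where $\mathcal C_i$ is the last component of the route that precedes it.

The function $\psi$ does not increase along an edge between components, and it increases by at most one along an edge inside a component. Moreover,
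$$\psi(u_1)=L-1,\qquad\psi(v_s)=0,\qquad\psi(v_i)-\psi(u_{i+1})=1.$$

Let $\pi$ be a path from $u_1$ to $v_s$ that follows the route and uses a shortest path inside each component. Since cycles are $g$-short, $d(u_i,v_i)\le g\,d(v_i,u_i)$. Hence $\pi$ has at most $g(L-1)$ edges. For the same reason, $\psi$ decreases by at most $g$ along each edge of $\pi$.

Put
$$\theta=2(2/\gamma)^g,\qquad y_v=\theta^{\psi(v)},\qquad\sigma_0=\frac\gamma{10\Delta\theta}.$$
Define $A_0$ by giving every edge the weight $3\sigma_0$, and adding $(\gamma/2)\,y_v/y_w$ on each edge $(v,w)$ of $\pi$. Any network $A'$ with weights within $2\sigma_0$ of those of $A_0$ is nonnegative, and
$$(A'y)_v\le(\gamma/2)y_v+5\sigma_0\Delta\theta\,y_v=\gamma y_v.$$
Hence $\rho(A')\le\gamma$.

Every $A$ within $\sigma_0$ of $A_0$ is therefore $(\gamma,\sigma_0)$-stable, and its weights lie in $[\sigma_0,\theta^g+1]$. With $|\pi|$ the number of edges of $\pi$,
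$$(A^{|\pi|})_{u_1v_s}\ge(\gamma/2)^{|\pi|}\theta^{L-1}\ge2^{L-1}.$$
This gives $\mathcal H_2(A)\ge4^{L-1}$.

**(c)** Here $s=1$ and $|\pi|\le D=L-1$. Use the same construction with $\theta=4/\gamma$. Only the upper bound on the weights is lost. ∎

### E. Proof of Theorem 4

In this proof $C$ denotes constants that depend only on the quantities listed in the theorem.

Every difference $T_{ij}-T_{i'j}$ is a polynomial divided by $p/p_0$. For $p_0=1$ this is Cramer's rule. For identical agents, $\Lambda\mathbf 1=0$ and $(\delta_i-\delta_{i'})^T\mathbf 1=0$. The difference can therefore be computed on the quotient space modulo $\mathbf 1$, where $\alpha I+\beta\Lambda$ has determinant $p/\alpha$.

Fix a shortest-path tree from each node $j$. Each $T_{ij}-T_{i'j}$ is a signed sum of at most $2D$ terms of the form
$$X=T_{v_{k-1}v_0}-T_{v_kv_0},$$
where $j=v_0,\dots,v_k$ is a path in this tree and $1\le k\le D$. There are at most $n^2$ such paths in all.

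Let $S=\{v_0,\dots,v_{k-1}\}$, and let $E_0$ consist of the edges leaving $S$. The characteristic polynomial $p$ satisfies the standing assumptions of Lemma 1. Define $N$ and $Z$ as there, and put $Q=N/|p|$. If the formation has margin $\gamma$, then (J) gives $\langle\log|p|\rangle=\langle\log|p_0|\rangle$. We claim that in this case
$$\langle\log^+|X|\rangle\le Ck+3Z.\tag{11}$$

Work on $|z|=1/\gamma$, away from finitely many points. Let
$$\tilde p=\det(\operatorname{diag}(s_v)+\Lambda)=p\Big/\prod_v\beta_v.$$
Then $\sigma^{|F|}|\partial_F\tilde p|\le Q|\tilde p|$ for all $F\subseteq E_0$. The derivative of $\Lambda$ with respect to $A_{vw}$ is $\delta_v(\delta_v-\delta_w)^T$. Write $e_l=(v_{l-1},v_l)$.

If $k=1$, then $X=\partial_{e_1}\tilde p/\tilde p$. Thus $|X|\le Q/\sigma$, which gives (11).

If $k\ge2$, differentiating $\log\tilde p$ twice gives
$$\partial_{e_1}\tilde p\;\partial_{e_k}\tilde p-\tilde p\;\partial_{e_1}\partial_{e_k}\tilde p=(\tilde pX)\,G,\qquad G=\tilde p\,(T_{v_0v_{k-1}}-T_{v_1v_{k-1}}).$$
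Here $G$ is the determinant of $\operatorname{diag}(s_v)+\Lambda$ with row $v_{k-1}$ replaced by $(\delta_{v_0}-\delta_{v_1})^T$. The factor $\tilde pX$ is a determinant of the same kind, so both factors are multi-affine in the weights.

Add $\sigma t_e$ to the weight of each $e\in E_0$. On the unit torus, the left side is at most $2\sigma^{-2}\nu^{2k}Q^2|\tilde p|^2$ in modulus. By (M), at the original weights,
$$|X|\;\sigma^{|F|}|\partial_FG|\le C^kQ^2|\tilde p|\qquad(F\subseteq E_0).\tag{12}$$

Differentiate $G$ with respect to $e_2,\dots,e_{k-1}$, and set the weights leaving $v_0$ to zero. The rows indexed by $S$ become
$$s_{v_0}\delta_{v_0}^T,\qquad(\delta_{v_l}-\delta_{v_{l+1}})^T\ \ (1\le l\le k-2),\qquad(\delta_{v_0}-\delta_{v_1})^T.$$
These rows are supported on $S$, and their determinant there is $\pm s_{v_0}$. The result is therefore $\pm s_{v_0}\tilde p_S$, where $\tilde p_S$ is the principal minor with $S$ deleted. It is also a linear combination of at most $\Delta+1$ derivatives $\partial_FG$ with $|F|\le k-1$, with coefficients of modulus at most $\max(1,M)$. So (12) gives
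$$|X|\,|s_{v_0}\tilde p_S/\tilde p|\le C^kQ^2.\tag{13}$$

Let $p^*$ be the value of $p$ when all weights leaving $S$ are zero, and put
$$U=\frac{p^*}p=\frac{\tilde p_S}{\tilde p}\prod_{v\in S}s_v.$$
The expansion used for (4) gives $|U|\le C^kQ$. Since $p^*(0)=1$, (J) gives $\langle\log|U|\rangle\ge-\langle\log|p_0|\rangle$. Together these imply $\langle\log^-|U|\rangle\le Ck+Z$. By (13),
$$|X|\le C^kQ^2|U|^{-1}\prod_{l=1}^{k-1}|s_{v_l}|.$$
Each $\langle\log^+|s_v|\rangle$ is at most $C$, so (11) follows.

By (P), $\max_{|z|\le1}|X|\le e^{h(Ck+3Z)}$. In case (a), $\langle\log|p|\rangle$ is constant for weights within $\sigma$ of those of $A$, so Lemma 1(ii) gives $Z\le3k\log\nu$. In case (b), Lemma 1(i) shows that $e^{Z/2}\le\nu^kn^2/\varepsilon$ for all the paths, with probability at least $1-\varepsilon$. Summing the at most $2D$ terms proves both statements. ∎
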